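\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\title{Sharp moment conditions for marginal density estimation\\ under cyclical long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the fourth moment assumption can be relaxed in the limit theorem of \citet{OP11} for the kernel density estimator of a linear process with cyclical long memory. The memory exponent is $\alpha<1/2$, and the innovations $\xi_t$ have finite variance and a polynomially decaying characteristic function. For suitable kernels and bandwidths, the Rosenblatt limit at rate $n^{-\alpha}$ holds if and only if $P(|\xi_0|>x)=o(x^{-2/(1-\alpha^2)})$. Heavier power tails give a stable limit, in which fractional derivatives of the density replace its second derivative. No other estimator avoids the loss in rate. Even with a known filter, the minimax rate in the uniform norm under a bounded moment of order $p>2$ is $n^{-\min\{1/2,\;1-2/(p(1+\alpha))\}}$.
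\end{abstract}

\section{Introduction}

Stationary models whose spectral density has poles away from the origin go back to \citet{Hos81} and \citet{GZW89}. A general construction is given by \citet{GL95}. The position of the poles matters for inference on the marginal law. Under regular long memory, the error of the empirical process is led by the sample mean, and so is that of a kernel density estimator whose bandwidth is not too small \citep{HH90,HoH96,WM02}. Under cyclical long memory the oscillations average out of the sample mean, and a quadratic form in the innovations takes over \citep{OP03,OP11}. These second order results assume a finite fourth moment. Here we find the exact tail condition for the density estimator, and we prove a lower bound for all estimators.

Given observations $X_1,\dots,X_n$ with marginal density $f$, a kernel $K$ and a bandwidth $m_n$, the estimator is
\[
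\tilde f_n(x)=\frac1{nm_n}\sum_{t=1}^nK\Bigl(\frac{x-X_t}{m_n}\Bigr).
\]
With $B$ the backshift operator, the process is
\begin{equation}\label{model}
X_t=G(B)\xi_t=\sum_{k\ge0}b_k\xi_{t-k},\qquad
G(z)=g(z)\prod_{j=-m}^m(1-e^{i\lambda_j}z)^{(\alpha_j-1)/2}.
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item The frequencies satisfy $0=\lambda_0<\dots<\lambda_m<\pi$ and $\lambda_{-j}=-\lambda_j$. The exponents satisfy $\alpha_{-j}=\alpha_j\in(0,1]$, and $\alpha:=\min_j\alpha_j<1$.
\item The function $g(z)=\sum_{k\ge0}g_kz^k$ has real coefficients with $\sum k|g_k|<\infty$, and it has no zero on the unit circle.
\item The $\xi_t$ are i.i.d.\ and centred, with $\sigma^2=\E\xi_0^2<\infty$. For some $C_0,\delta_0>0$, their characteristic function $\psi$ satisfies
\begin{equation}\tag{Z}\label{Z}
|\psi(u)|\le C_0(1+|u|)^{-\delta_0}.
\end{equation}
\end{itemize}
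Two exponents will recur:
\[
\kappa=\frac2{1+\alpha}\in(1,2),\qquad p_\alpha=\frac\kappa{1-\alpha}=\frac2{1-\alpha^2}.
\]
We put $b_k=0$ for $k<0$. As $k\to\infty$,
\begin{equation}\label{bk}
b_k=k^{-1/\kappa}\bigl(A_k+o(1)\bigr),\qquad A_k=\sum_{j:\,\alpha_j=\alpha}h_je^{ik\lambda_j},\qquad h_{-j}=\bar h_j\ne0 .
\end{equation}
For $g=1$ this follows from Darboux's method, see also \citet{GL95}. The general case follows by convolution with $(g_k)$. \citet{OP11} ask only that $g$ be continuous on the closed disc, but they work with an expansion of the type \eqref{bk}. In Section 2 our stronger condition on $g$ is used only to obtain \eqref{bk}.

The memory is called cyclical when $\alpha<\alpha_0/2$, which forces $\alpha<1/2$. Define
\[
Y_{n,2}=\sum_{t=1}^n\sum_{0\le k<l}b_kb_l\,\xi_{t-k}\xi_{t-l}.
\]
Suppose that $\alpha<\alpha_0/2$, that $\E\xi_0^4<\infty$, and that the distribution function of $\xi_0$ has five continuous, bounded and integrable derivatives. Then \citet[Lemma 2.1]{OP03} gives
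\begin{equation}\label{ros}
2n^{\alpha-1}Y_{n,2}\overset d\longrightarrow R,
\end{equation}
where $R$ is a nonzero linear combination of independent Rosenblatt variables whose law depends only on $G$ and $\sigma$. Under the same hypotheses, with a kernel of order four and $m_n=n^{-\delta}$, $\alpha/4<\delta<\alpha/2$, Proposition 2.1 of \citet{OP11} states that
\begin{equation}\label{OP}
n^\alpha(\tilde f_n-f)\Longrightarrow \tfrac12 Rf''\qquad\text{in }C_b(\R).
\end{equation}
(The limit is printed there with the opposite sign. The sign in \eqref{OP} is the one that agrees with their theorem for the empirical process.)

The higher order expansions of \citet{HoH96} and \citet{Wu03} also assume four moments. For innovations with infinite variance, stable limits of bounded functionals and of kernel estimators are studied by \citet{Sur02} and \citet{Hon09}, and some critical cases by \citet{XXY25}. The work closest to ours is \citet{Sur04}. It treats non-oscillating coefficients $b_k\sim ck^{-1/\kappa}$ and innovations with a power tail of index $p\in(2,4)$. Sums of a fixed bounded function of Appell rank two or three are shown there to have a stable limit of index $p/\kappa<2$ when the stable normalisation dominates the Hermite one. For rank two this means $p<p_\alpha$, so the value $p_\alpha$ is implicit in that paper. We also owe to Surgailis the mechanism behind our results: an innovation of size $y$ disturbs about $|y|^\kappa$ observations, and its effects should be summed before passing to the limit. What we add is a necessary and sufficient condition with no regularity assumption on the tails, the limit on the boundary, and the exact minimax rate. We know of no earlier lower bound showing that this mechanism limits every estimator.

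In Section 2 we expand $\tilde f_n-f$ uniformly on $\R$, for cyclical memory and under a second moment only. For suitable kernels and bandwidths, we deduce that \eqref{OP} holds exactly when $P(|\xi_0|>x)=o(x^{-p_\alpha})$. We also identify the limit for power tails of index $p\in(2,p_\alpha]$. In Section 3 we compute the minimax rate when $G$ is known and a moment of order $p>2$ is bounded. In the setting of Section 2, the kernel estimator attains this rate if and only if $p\le p_\alpha$.

\section{Limiting distribution of the kernel estimator}

We write $\hat v(u)=\int e^{iux}v(x)\,dx$, so that $\|v\|_\infty\le\int|\hat v|$, and we put $\phi=\hat f$. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. The constants $c,C$ may change from line to line. By \eqref{bk},
\begin{equation}\label{cov}
\sum_k|b_kb_{k+l}|\le C(1+l)^{-\alpha},\qquad l\ge0 .
\end{equation}
Infinitely many $b_k$ are nonzero. Hence \eqref{Z} gives, for every $N$ and uniformly over sets $I$ with at most two elements,
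\begin{equation}\label{decay}
\prod_{k\notin I}|\psi(ub_k)|\le C_N(1+|u|)^{-N}.
\end{equation}
In particular $f$ is smooth, with bounded derivatives.

Let $\rho(x)=e^{ix}-1-ix$, so that $|\rho(x)|\le\min(2|x|,x^2/2)$. Define
\[
\Theta(x)=\sum_{k\ge0}\rho(b_kx),\qquad
\Psi_y(x)=\sum_{k\ge0}\bigl\{f(x-b_ky)-f(x)+b_ky\,f'(x)\bigr\}.
\]
The function $\Psi_y$ is the total nonlinear effect of an innovation equal to $y$, and $\hat\Psi_y(u)=\phi(u)\Theta(uy)$. By Weyl's theorem, the empirical law of $A_1,\dots,A_k$ converges to the law of a bounded variable $A$, with $\E A^2=\sum|h_j|^2>0$. Using the principal branch, put
\[
\Theta_\infty(x)=\kappa\Gamma(-\kappa)\,\E(-ixA)^\kappa .
\]
Then $\Re\Theta_\infty(x)=-c_0|x|^\kappa$, where $c_0=-\kappa\Gamma(-\kappa)\cos(\pi\kappa/2)\,\E|A|^\kappa>0$.

\begin{Lem}\label{theta}
For any $\alpha\in(0,1)$, we have $\sum_k|\rho(b_kx)|\le C\min(x^2,|x|^\kappa)$. Moreover $\Theta(x)=\Theta_\infty(x)+o(|x|^\kappa)$ as $|x|\to\infty$.
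\end{Lem}

\begin{proof}
The bound $Cx^2$ is clear. By conjugation we may take $x\ge1$. Put $N=x^\kappa$. Using $|\rho(y)|\le2|y|$ for $k\le N$ and $|\rho(y)|\le y^2$ for $k>N$ gives the bound $CN$. For the same reason, when $N$ is large, the indices outside $[\epsilon N,N/\epsilon]$ contribute at most $C(\epsilon^{1-1/\kappa}+\epsilon^\alpha)N$. Inside this interval, $b_kx=(k/N)^{-1/\kappa}(A_k+o(1))$. Cutting it into blocks on which $k/N$ is nearly constant, we obtain
\[
\frac{\Theta(x)}N\longrightarrow\int_0^\infty\E\rho(t^{-1/\kappa}A)\,dt
=\kappa\,\E\int_0^\infty\rho(yA)\,y^{-\kappa-1}dy=\Theta_\infty(1).\qedhere
\]
\end{proof}

In the rest of this section we assume
\begin{itemize}
\item[\textbf{[K]}] $\alpha<\alpha_0/2$. The kernel $K$ is continuous, compactly supported and of bounded variation. It has order $\nu\ge2$, that is, $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<\nu$. The bandwidth is $m_n=n^{-\delta}$ with $\alpha/\nu<\delta<1-2\alpha$.
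\end{itemize}

\begin{Rem}
The condition on $\delta$ says that $m_n^\nu$ and $(nm_n)^{-1/2}$ are both $o(n^{-\alpha})$. It can be met for any $\alpha<1/2$ by taking $\nu$ large. For $\nu=4$ and $\alpha\le2/5$, it contains the range $(\alpha/4,\alpha/2)$ of \citet{OP11}. For $\alpha>2/5$ their range includes bandwidths for which $(nm_n)^{-1/2}$ is not negligible, and these are excluded here.
\end{Rem}

Our results rest on the following expansion, which is proved at the end of the section.

\begin{Prop}\label{expansion}
Under \emph{[K]},
\[
\tilde f_n-f=\frac{Y_{n,2}}n\,f''+Q_n+\mathcal R_n,\qquad
Q_n=\frac1n\sum_{s=1}^n\bigl(\Psi_{\xi_s}-\E\Psi_{\xi_0}\bigr),
\]
where $n^\alpha\E\|\mathcal R_n\|_\infty\to0$. Moreover $n^\alpha\E\|\mathcal R_n\|_\infty\le C$, where $C$ depends on the law of $\xi_0$ only through $C_0$, $\delta_0$ and an upper bound for $\sigma$.
\end{Prop}

\begin{Theo}\label{iff}
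Consider the process \eqref{model}, with $\E\xi_0^2<\infty$, \eqref{Z} and \emph{[K]}.
\begin{enumerate}
\item[(i)] The sequence $n^\alpha\|\tilde f_n-f\|_\infty$ is tight if and only if $P(|\xi_0|>x)=O(x^{-p_\alpha})$.
\item[(ii)] The convergence \eqref{OP} holds if and only if $P(|\xi_0|>x)=o(x^{-p_\alpha})$.
\end{enumerate}
\end{Theo}

\begin{proof}
We first extend \eqref{ros} to finite variance. Write $Y_{n,2}=\sum_{s<s'}a_{ss'}\xi_s\xi_{s'}$. By \eqref{cov}, $\sum a_{ss'}^2\le Cn^{2-2\alpha}$. Let $(\xi_s,\xi_s')$ be i.i.d.\ centred pairs, and let $Y_{n,2}'$ be built from the $\xi'_s$. The variables $\xi_s\xi_{s'}-\xi_s'\xi_{s'}'$, $s<s'$, are orthogonal, so
\begin{equation}\label{couple}
n^{\alpha-1}\|Y_{n,2}-Y_{n,2}'\|_2\le C\bigl(\|\xi_0\|_2+\|\xi_0'\|_2\bigr)\|\xi_0-\xi_0'\|_2 .
\end{equation}
Truncate $\xi_0$, centre it, add a small independent Gaussian variable, and rescale to variance $\sigma^2$. The result is arbitrarily close to $\xi_0$ in $L^2$ and satisfies the hypotheses of \eqref{ros}. By \eqref{couple}, the convergence \eqref{ros} therefore holds for $\xi_0$ itself.

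\emph{Sufficiency.} Let $1<q<2$, and let $U_s$ be i.i.d.\ with $P(|U_0|>x)\le(a/x)^q$ for all $x>0$. Truncation at $t=an^{1/q}$ gives
\begin{equation}\label{trunc}
\E\Bigl|\sum_{s=1}^n(U_s-\E U_0)\Bigr|
\le\bigl(n\E|U_0|^2\ind_{|U_0|\le t}\bigr)^{1/2}+2n\E|U_0|\ind_{|U_0|>t}\le C_q\,an^{1/q}.
\end{equation}
The middle expression is $o(n^{1/q})$ if $P(|U_0|>x)=o(x^{-q})$.

Suppose that $P(|\xi_0|>x)\le Mx^{-p}$ with $2<p\le p_\alpha$. Then $q=p/\kappa$ lies in $(1,2)$. By Lemma \ref{theta}, \eqref{trunc} applies to $U_s=\Theta(u\xi_s)$ with $a=CM^{1/q}|u|^\kappa$. Integrating against $|\phi(u)|\,du$ gives
\begin{equation}\label{Qn}
\E\|Q_n\|_\infty\le CM^{\kappa/p}\,n^{\kappa/p-1}.
\end{equation}
If the tail is $o(x^{-p})$, dominated convergence improves this to $o(n^{\kappa/p-1})$. Since $\kappa/p_\alpha-1=-\alpha$, Proposition \ref{expansion} and \eqref{ros} show that both conditions are sufficient.

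\emph{Necessity.} We construct a functional which annihilates $f''$ but not $\Psi_y$. Choose a smooth, real and even function $\theta$, supported in a compact interval on which $\phi\ne0$, such that
\[
\int u^2\theta(u)\,du=0,\qquad\int|u|^\kappa\theta(u)\,du=1 .
\]
The function $\theta/\phi$ is $C^2$ with compact support. Hence the real function $\mu(x)=\int e^{iux}\theta(u)\phi(u)^{-1}du$ is integrable, and $\ell(v)=\int v\mu$ is continuous on $C_b(\R)$. If $v$ is the inverse Fourier transform of an integrable function $\hat v$, then $\ell(v)=\int\theta\hat v/\phi$. Thus $\ell(f'')=0$, while Lemma \ref{theta} and dominated convergence give
\begin{equation}\label{V}
V(y):=\ell(\Psi_y)=\int\theta(u)\Re\Theta(uy)\,du\sim-c_0|y|^\kappa,\qquad|y|\to\infty .
\end{equation}
Put $S_n=\sum_{s=1}^n(V(\xi_s)-\E V(\xi_0))$. By Proposition \ref{expansion},
\[
n^\alpha\ell(\tilde f_n-f)=n^{\alpha-1}S_n+o_P(1).
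\]
So $n^{\alpha-1}S_n$ is tight if $n^\alpha\|\tilde f_n-f\|_\infty$ is, and it tends to zero in probability if \eqref{OP} holds.

Fix $a$ with $P(|V(\xi_0)|\le a)\ge1/2$. The symmetrisation inequalities \citep[Section V.5]{Fel71} give
\[
4P(|S_n|>t/2)\ge1-\exp\Bigl(-\frac n2\,P(|V(\xi_0)|>t+a)\Bigr).
\]
Take $t=xn^{1-\alpha}$ with $x$ fixed and large. Then $nP(|V(\xi_0)|>2xn^{1-\alpha})$ is bounded in the first case and tends to zero in the second. By monotonicity, $P(|V(\xi_0)|>t)$ is $O(t^{-1/(1-\alpha)})$, respectively $o(t^{-1/(1-\alpha)})$. We conclude by \eqref{V}.
\end{proof}

\begin{Rem}
Since $2<p_\alpha<8/3$, a moment of order $8/3$ always suffices in Theorem \ref{iff}. The threshold differs from that of the sample variance. Under regular long memory, the limit of the latter changes from Rosenblatt to stable at the larger index $2/(1-\alpha)$ \citep{HK08}.
\end{Rem}

We now describe what replaces \eqref{OP}. Define the real functions $D_+f$ and $D_-f$ by
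\[
\widehat{D_\pm f}(u)=\Theta_\infty(\pm u)\,\phi(u).
\]
They are fractional derivatives of $f$ of order $\kappa$.

\begin{Theo}\label{stable}
In the setting of Theorem \ref{iff}, suppose that $x^pP(\pm\xi_0>x)\to c_\pm$ as $x\to\infty$, where $0<c_++c_-<\infty$ and $2<p\le p_\alpha$. Put $q=p/\kappa$. Then, in $C_b(\R)$,
\[
n^{1-\kappa/p}(\tilde f_n-f)\Longrightarrow
c_+^{1/q}Z_+\,D_+f+c_-^{1/q}Z_-\,D_-f+\ind_{\{p=p_\alpha\}}\tfrac12Rf'' .
\]
Here $Z_+$, $Z_-$ and $R$ are independent, and $Z_\pm$ are centred $q$-stable variables with L\'evy measure $qx^{-q-1}dx$ on $(0,\infty)$.
\end{Theo}

\begin{proof}
With $y^\pm=\max(\pm y,0)$, we have $\Theta_\infty(uy)=(y^+)^\kappa\Theta_\infty(u)+(y^-)^\kappa\Theta_\infty(-u)$. By Lemma \ref{theta}, the variable $(\Theta-\Theta_\infty)(u\xi_0)$ is bounded by $C|u\xi_0|^\kappa$ and has tail $o(x^{-q})$. So \eqref{trunc} and dominated convergence give, in the uniform norm,
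\[
nQ_n=W_n^+D_+f+W_n^-D_-f+o_P(n^{1/q}),\qquad
W_n^\pm=\sum_{s=1}^n\bigl((\xi_s^\pm)^\kappa-\E(\xi_0^\pm)^\kappa\bigr).
\]
The vector $((\xi_0^+)^\kappa,(\xi_0^-)^\kappa)$ lies on the coordinate axes, and its coordinates have tails $(c_\pm+o(1))x^{-q}$. By the stable limit theorem for i.i.d.\ vectors, $n^{-1/q}(W_n^+,W_n^-)$ converges in law to $(c_+^{1/q}Z_+,c_-^{1/q}Z_-)$. If $p<p_\alpha$, the other terms in Proposition \ref{expansion} are negligible, and the result follows.

If $p=p_\alpha$, it remains to prove asymptotic independence from $Y_{n,2}$. Let $t_n=n^{1/p}/\log n$. Replace each $\xi_s$ with $|\xi_s|>t_n$ by an independent draw from the law of $\xi_0$ given $|\xi_0|\le t_n$. Centre the resulting sequence and call it $(\xi_s')$. It is independent of the sequence $(\xi_s\ind_{|\xi_s|>t_n})$. Since $\|\xi_0-\xi_0'\|_2\to0$, \eqref{couple} gives $Y_{n,2}=Y'_{n,2}+o_P(n^{1-\alpha})$. On the other hand, the part of $W_n^\pm$ coming from $|\xi_s|\le t_n$ has variance at most $Cnt_n^{2\kappa-p}=o(n^{2/q})$. Up to negligible terms, $Y_{n,2}$ and $(W_n^+,W_n^-)$ are therefore functions of independent sequences.
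\end{proof}

\begin{Rem}
The shape of the stable limit depends on the arithmetic of the frequencies. Suppose that the exponent $\alpha$ is attained at a single pair $\pm\lambda$.

If $\lambda/2\pi$ is irrational, or is a reduced fraction with even denominator, then $A$ is symmetric. In that case $D_+f=D_-f=-c_0(-d^2/dx^2)^{\kappa/2}f$. The stable term is then one function times a totally skewed variable, even for symmetric innovations.

If $\lambda=2\pi/3$ and $A_0A_1A_2\ne0$, the values of $A$ are, up to sign, $a$, $b$ and $-(a+b)$ with $a,b>0$. Since $a^\kappa+b^\kappa<(a+b)^\kappa$, the number $\Theta_\infty(1)$ is not real. Then $D_+f$ and $D_-f$ are linearly independent.
\end{Rem}

\begin{Rem}
Let $p<p_\alpha$, and let $x$ be a point where $c_+D_+f(x)$ and $c_-D_-f(x)$ are not both zero. Then $n^\alpha|\tilde f_n(x)-f(x)|\to\infty$ in probability. On any interval containing $x$, a confidence band of width $O_P(n^{-\alpha})$ around $\tilde f_n$ has coverage tending to zero.
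\end{Rem}

The proof of Proposition \ref{expansion} treats low and high frequencies separately, by means of two lemmas proved after it. Put
\[
\phi_n(u)=\frac1n\sum_{t=1}^ne^{iuX_t},\qquad
M_n(u)=-u^2\frac{Y_{n,2}}n+\frac1n\sum_{s=1}^n\bigl(\Theta(u\xi_s)-\E\Theta(u\xi_0)\bigr).
\]
Fix $\epsilon\in(0,1/2-\alpha)$. Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$, and let $\chi_n(x)=n^\epsilon\chi(n^\epsilon x)$.

\begin{Lem}\label{low}
The difference $\Delta_n=\phi_n-\phi\,(1+M_n)$ satisfies
\[
\E|\Delta_n(u)|\le Cn^{-1/2}+n^{-\alpha}(1+|u|)^{-2}\varepsilon_n(u),
\]
where $0\le\varepsilon_n(u)\le C$, and $\varepsilon_n(u)\to0$ for each $u$.
\end{Lem}

\begin{Lem}\label{high}
For every $\eta>0$, we have $\E\|\tilde f_n-\tilde f_n\star\chi_n\|_\infty\le C_\eta\,n^\eta(nm_n)^{-1/2}$.
\end{Lem}

\begin{proof}[\bf Proof of Proposition \ref{expansion}]
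Since $\delta<1-2\alpha$, Lemma \ref{high} allows us to replace $\tilde f_n$ by $\tilde f_n\star\chi_n$. The Fourier transform of the latter is $w_n\phi_n$, with $w_n(u)=\hat K(m_nu)\hat\chi(n^{-\epsilon}u)$. The remainder then has Fourier transform
\[
w_n\Delta_n+(w_n-1)\,\phi\,(1+M_n).
\]
By Lemma \ref{low} and dominated convergence, $\E\int|w_n\Delta_n|\le Cn^{\epsilon-1/2}+o(n^{-\alpha})=o(n^{-\alpha})$. Next,
\[
\E|M_n(u)|\le Cu^2,\qquad |w_n(u)-1|\le C|m_nu|^\nu+C\ind_{|u|>n^\epsilon}.
\]
By \eqref{decay}, the second term contributes $O(m_n^\nu+n^{-1})=o(n^{-\alpha})$. The constants here and in the two lemmas depend on the law of $\xi_0$ only as stated in the proposition.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{low}]
Fix $u$. Put $\psi_{t,s}=\psi(ub_{t-s})$ and $\eta_{t,s}=e^{iub_{t-s}\xi_s}-\psi_{t,s}$, so that $\|\eta_{t,s}\|_2\le\sigma|ub_{t-s}|$. Hoeffding's decomposition reads
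\[
e^{iuX_t}=\sum_S\ \prod_{s\in S}\eta_{t,s}\prod_{s\notin S}\psi_{t,s},
\]
where $S$ runs over the finite subsets of $\mathbb Z$. Components with different index sets are orthogonal, also at different times. Consider the stationary centred sequence
\[
d_t=e^{iuX_t}-\phi(u)\Bigl(1+\sum_s\eta_{t,s}-u^2\sum_{s<s'}b_{t-s}b_{t-s'}\xi_s\xi_{s'}\Bigr).
\]
We bound the contributions to $\E d_0\bar d_l$, $l\ge0$, according to the size of $S$.

\emph{One index.} The component of $d_t$ on $\{s\}$ is $\eta_{t,s}(1-\psi_{t,s})\prod_{r\ne s}\psi_{t,r}$. By \eqref{decay}, its norm is at most $C|b_{t-s}|^3$. The contribution is at most $C\sum_k|b_kb_{k+l}|^3$, which is summable in $l$.

\emph{Two indices.} Let
\[
\omega(v)=\sup_{0<|w|\le|v|}|w|^{-1}\bigl\|e^{iw\xi_0}-\psi(w)-iw\psi(w)\xi_0\bigr\|_2,\qquad\omega(0)=0 .
\]
Then $\omega\le2\sigma$, and $\omega(v)\to0$ as $v\to0$ by dominated convergence. The component of $d_t$ on $S=\{s,s'\}$ is
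\[
\bigl\{\eta_{t,s}\eta_{t,s'}-(iub_{t-s}\psi_{t,s}\xi_s)(iub_{t-s'}\psi_{t,s'}\xi_{s'})\bigr\}\prod_{r\notin S}\psi_{t,r}.
\]
By \eqref{decay}, its norm is at most
\[
C(1+|u|)^{-2}|b_{t-s}b_{t-s'}|\bigl\{\omega(ub_{t-s})+\omega(ub_{t-s'})\bigr\}.
\]
Only $s,s'\le0$ contribute to $\E d_0\bar d_l$, and then $|b_{l-s}|$ and $|b_{l-s'}|$ are at most $C(1+l)^{-1/2}$. By \eqref{cov}, the contribution is at most
\[
C(1+|u|)^{-4}(1+l)^{-2\alpha}\,\omega\bigl(Cu(1+l)^{-1/2}\bigr).
\]

\emph{Three indices or more.} Put $a_s=\psi_{0,s}\bar\psi_{l,s}$, $c_s=\E\eta_{0,s}\bar\eta_{l,s}$ and $F(z)=\prod_s(a_s+zc_s)$. The contribution equals
\[
F(1)-F(0)-F'(0)-\tfrac12F''(0),
\]
and its modulus is at most $1$ by the Cauchy--Schwarz inequality. For $z\in[0,1]$, the factor $a_s+zc_s$ is a convex combination of $a_s$ and $\psi(ub_{-s}-ub_{l-s})$, so it lies in the unit disc. Also $c_s=0$ for $s\ge1$. Hence
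\[
|F'''(z)|\le\Bigl(\sum_s|c_s|\Bigr)^3\prod_{k<l}|\psi(ub_k)|\le Cu^6(1+l)^{-3\alpha}\prod_{k<l}|\psi(ub_k)|.
\]
By \eqref{Z}, there is $l_0$ such that the last product is at most $C(1+|u|)^{-10}$ for all $l\ge l_0$.

Summing the three bounds over $l<n$, and using $2\alpha<1$, we see that $\|n^{-1}\sum_{t=1}^nd_t\|_2$ satisfies the bound of the lemma.

Now put $\rho_k(y)=\rho(ub_ky)-\E\rho(ub_k\xi_0)$. Then $\sum_s\eta_{t,s}=iuX_t+\sum_k\rho_k(\xi_{t-k})$, and so
\begin{equation}\label{rest}
\Delta_n(u)-\frac1n\sum_{t=1}^nd_t=\frac{\phi(u)}n\Bigl\{iu\sum_{t=1}^nX_t+\sum_{k\ge0}\Bigl(\sum_{s=1-k}^{n-k}\rho_k(\xi_s)-\sum_{s=1}^n\rho_k(\xi_s)\Bigr)\Bigr\}.
\end{equation}
The spectral density is integrable, and it is $O(|\lambda|^{\alpha_0-1})$ near zero. Therefore $\|\sum_{t=1}^nX_t\|_2\le Cn^{1-\alpha_0/2}=o(n^{1-\alpha})$.

After cancellation, the $k$th inner difference consists of two sums of $k\wedge n$ i.i.d.\ centred terms. Truncation at $|\xi_s|\le j^{1/8}$ gives
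\[
\E\Bigl|\sum_{s=1}^j\rho_k(\xi_s)\Bigr|\le u^2b_k^2\,j\,e_j,\qquad
e_j=j^{-1/4}+\E\xi_0^2\ind_{|\xi_0|>j^{1/8}}\longrightarrow0 .
\]
Since $b_k^2\le Ck^{-1-\alpha}$, we have $\sum_{k\ge1}b_k^2(k\wedge n)e_{k\wedge n}=o(n^{1-\alpha})$. With \eqref{decay}, this bounds \eqref{rest} as required.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{high}]
We first extend the bivariate bound of \citet{GKS96}. We claim that, for all $d$ and $N$, and uniformly over distinct times $t_1,\dots,t_d$,
\begin{equation}\label{joint}
\Bigl|\E\exp\Bigl(i\sum_{j=1}^du_jX_{t_j}\Bigr)\Bigr|\le C_{d,N}\bigl(1+\max_j|u_j|\bigr)^{-N}.
\end{equation}
By \eqref{Z}, it suffices to find, for each $N'$, a constant $c>0$ with the following property: whenever $\max_j|u_j|=1$, at least $N'$ of the numbers $\sum_ju_jb_{t_j-s}$, $s\in\mathbb Z$, have modulus at least $c$.

Suppose that there is a sequence of counterexamples with $c\to0$. After relabelling, shifting and extracting, we may assume that $|u_1|=1$ and $t_1=0$, that each $u_j$ converges, and that each $t_j$ is constant or tends to $\pm\infty$. Let $I$ index the constant times. Since $b_k\to0$, the limiting sequence is $\sum_{j\in I}u_jb_{t_j-s}$, and it has fewer than $N'$ nonzero terms. So $G(z)\sum_{j\in I}u_jz^{-t_j}$ is a Laurent polynomial, and $G$ is rational. This contradicts its singularity of order $(1-\alpha)/2\in(0,1/2)$, and proves \eqref{joint}.

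Write $H_n(x)=(\tilde f_n-\tilde f_n\star\chi_n)(x)=n^{-1}\sum_tL(x-X_t)$. The function $L$ has $\int|L|\le C$. Its supremum and its total variation are at most $C/m_n$, and $\hat L=0$ on $[-n^\epsilon,n^\epsilon]$.

Fix an integer $r$ and expand $\E\int H_n^{2r}$. Consider a term with $d$ distinct times, of multiplicities $r_1,\dots,r_d$. If $d=1$, it is at most $Cm_n^{1-2r}$. If $d\ge2$, Parseval's formula gives, with $u_d=-u_1-\dots-u_{d-1}$,
\[
\Bigl|\E\int\prod_{j=1}^dL^{r_j}(x-X_{t_j})\,dx\Bigr|
\le\int_{\R^{d-1}}\prod_{j=1}^d\bigl|\widehat{L^{r_j}}(u_j)\bigr|\,\bigl|\E e^{i\sum u_jX_{t_j}}\bigr|\,du\le Cm_n^{d-2r}.
\]
If some $r_j=1$, the integrand vanishes unless $|u_j|>n^\epsilon$, and \eqref{joint} gains an arbitrary negative power of $n$. Otherwise $d\le r$. There are at most $Cn^d$ terms with $d$ distinct times, so
\[
\E\int H_n^{2r}\le C(nm_n)^{-r}.
\]

By \eqref{joint}, the differences $X_t-X_{t'}$, $t\ne t'$, have uniformly bounded densities. Outside an event of probability $Cn^{-2}$, all spacings of the sample therefore exceed $n^{-4}$. The bound on the variation of $L$ then shows that $H_n$ varies by at most $C/(nm_n)$ on any interval of length $n^{-4}$. Consequently
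\[
\|H_n\|_\infty\le \frac C{nm_n}+\Bigl(n^4\int H_n^{2r}\Bigr)^{1/(2r)}.
\]
On the exceptional event, $\|H_n\|_\infty\le C/m_n$. Thus $\E\|H_n\|_\infty\le Cn^{2/r}(nm_n)^{-1/2}$, and $r$ is arbitrary.
\end{proof}

\section{Asymptotic minimax risk}

One might hope to restore the rate $n^{-\alpha}$ by discarding the observations that follow a large innovation. We show that this cannot succeed over a moment class. Innovations too rare to occur in the sample already move $f$ by the order of the stable term.

In this section $G$ is any fixed filter as in \eqref{model}, with $0<\alpha<1$. No relation between $\alpha$ and $\alpha_0$ is imposed. An estimator $f_n^*$ is a measurable function of $X_1,\dots,X_n$, and it may depend on $G$. Let $\mathcal P_p(M)$ be the set of centred laws of $\xi_0$ such that
\[
\E|\xi_0|^p\le M\qquad\text{and}\qquad|\psi(u)|\le M(1+|u|)^{-1/M}.
\]

\begin{Theo}\label{minimax}
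Let $p>2$.
\begin{enumerate}
\item[(i)] For every sufficiently large $M$, as $n\to\infty$,
\[
\inf_{f_n^*}\ \sup_{\mathcal P_p(M)}\E\|f_n^*-f\|_\infty\asymp n^{-\min\{1/2,\;1-\kappa/p\}} .
\]
The lower bound already holds for the estimation of $f(0)$.
\item[(ii)] Let $\Lambda(x)$ increase to infinity, however slowly. For every sequence of estimators $(f_n^*)$ there is one symmetric law of $\xi_0$, with finite variance and satisfying \eqref{Z}, such that
\[
P(|\xi_0|>x)=O\bigl(x^{-p}\Lambda(x)\bigr)
\]
and $n^{1-\kappa/p}\bigl(f_n^*(0)-f(0)\bigr)$ is not tight.
\end{enumerate}
\end{Theo}

\begin{Cor}\label{kernel}
Under \emph{[K]}, for $p>2$ and $M$ large,
\[
\sup_{\mathcal P_p(M)}\E\|\tilde f_n-f\|_\infty\asymp n^{-\min\{\alpha,\;1-\kappa/p\}}.
\]
Thus $\tilde f_n$ attains the minimax rate for a known filter if and only if $p\le p_\alpha$.
\end{Cor}

\begin{proof}
The upper bound follows from Proposition \ref{expansion} and from \eqref{Qn} with exponent $p\wedge p_\alpha$. For $p\le p_\alpha$, the lower bound is Theorem \ref{minimax}(i). For $p>p_\alpha$, apply Theorem \ref{iff}(ii) to Gaussian innovations and use Fatou's lemma.
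\end{proof}

\begin{Rem}
With $p=p_\alpha$, part (ii) shows that the tail condition of Theorem \ref{iff}(i) cannot be weakened by any unbounded increasing factor, whatever the estimator. Part (i) shows that the rate $n^{-1/2}$, which \citet{SW07} obtain from residuals under weak dependence, is attainable over $\mathcal P_p(M)$ exactly when $p\ge4/(1+\alpha)$.
\end{Rem}

\begin{Rem}
\citet{OP11} note that cyclical poles with $\alpha>\alpha_0/2$ leave the results of the regular case unchanged. This also depends on moments. If $\alpha_0/2<\alpha<\alpha_0/(2-\alpha_0)$, then $1-\kappa/p<\alpha_0/2$ for $p$ close to $2$. No estimator then attains, over $\mathcal P_p(M)$, the rate $n^{-\alpha_0/2}$ of the sample mean.
\end{Rem}

The lower bounds use a contamination of probability of order $1/n$, as is classical for the estimation of a mean \citep[see][]{DLLO16}. The added difficulty is that the sample depends on the infinite past, where contaminated innovations do occur. The passage to a single law is the randomisation argument of \citet{Dev83}. We need two lemmas, proved below.

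\begin{Lem}\label{inverse}
For each $N\ge0$ there is a real Laurent polynomial $P_N$, with exponents in $[-N,N]$, such that
\[
\int_{-\pi}^\pi|P_N(e^{i\lambda})G(e^{i\lambda})-1|^2d\lambda\le\frac C{N+1}.
\]
\end{Lem}

\begin{Lem}\label{two}
There are $c,T_0>0$, depending only on $G$, with the following property. Let $n\ge3$, $T\ge T_0$ and $T^2\log n\le cn$. Let $\zeta,\zeta',\tau$ be independent, where
\begin{itemize}
\item $\zeta$ is standard Gaussian;
\item $\zeta'$ has variance at most $1$ and a nonnegative characteristic function;
\item $\tau=\pm T$ with probability $1/(8n)$ each, and $\tau=0$ otherwise.
\end{itemize}
Let $\mathbb P_0,f_0$ and $\mathbb P_1,f_1$ be the law of the sample and the marginal density when the innovations are distributed as $\zeta+\zeta'$ and as $\zeta+\zeta'+\tau$, respectively. Then every estimator satisfies
\[
\sum_{j=0}^1\mathbb P_j\bigl(|f_n^*(0)-f_j(0)|\ge cT^\kappa/n\bigr)\ge\frac12 .
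\]
\end{Lem}

\begin{proof}[\bf Proof of Theorem \ref{minimax}]
\emph{Lower bound in (i).} Apply Lemma \ref{two} with $\zeta'=0$ and $T=n^{1/p}$. Its conditions hold for large $n$, because $p>2$. Both laws have bounded $p$th moments and satisfy $|\psi(u)|\le e^{-u^2/2}$. They belong to $\mathcal P_p(M)$ for $M$ large, which gives the lower bound $cn^{\kappa/p-1}$.

For the bound $cn^{-1/2}$, compare Gaussian innovations with variances $1$ and $1+n^{-1/2}$. The Kullback divergence between the samples is at most $1/4$, and the two values of $f(0)$ differ by at least $cn^{-1/2}$.

\emph{Proof of (ii).} Put $T_i=(in_i)^{1/p}$. Choose the integers $n_i$ to increase so fast that each pair $(n_i,T_i)$ meets the conditions of Lemma \ref{two}, and
\[
n_{i+1}\ge2n_i,\qquad T_{i+1}\ge2T_i,\qquad\Lambda(T_i)\ge i+1,\qquad\sum_iT_i^2/n_i\le1 .
\]
Let $\tau^{(i)}$ be independent variables as in the lemma, with parameters $(n_i,T_i)$. For $\beta\in\{0,1\}^{\mathbb N}$, consider the law of
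\[
\xi_0=\zeta+\sum_i\beta_i\tau^{(i)}.
\]
It is symmetric, has variance at most $2$, and satisfies \eqref{Z}. For large $x$, let $i$ be the first index with $T_i>x/4$. Then $\sum_{j<i}T_j\le x/2$ and $i\le\Lambda(T_{i-1})\le\Lambda(x)$. Hence
\[
P(|\xi_0|>x)\le P(|\zeta|>x/2)+\frac1{n_i}\le P(|\zeta|>x/2)+4^px^{-p}\Lambda(x).
\]

Let $\pi_i(\beta)$ be the probability, under this law, that
\[
n_i^{1-\kappa/p}\,|f^*_{n_i}(0)-f(0)|\ge c\,i^{\kappa/p}.
\]
Apply Lemma \ref{two} with $\zeta'=\sum_{j\ne i}\beta_j\tau^{(j)}$. It shows that $\pi_i(\beta)$ has mean at least $1/4$ when the $\beta_j$ are independent fair bits. By Fatou's lemma, some $\beta$ has $\limsup_i\pi_i(\beta)\ge1/4$. This proves (ii).

\emph{Upper bound in (i).} For $M\ge1$ the classes decrease with $p$, so we may assume $2<p\le2\kappa<4$. Put $\gamma_n=n^{\kappa/p-1}\ge n^{-1/2}$.

With $N=\lfloor n/4\rfloor$, form the residuals $P_N(B)X_t$ for $N<t\le n-N$. Subtract their average, and call the results $\xi_t^*$. Let $\psi^*$ be their empirical characteristic function. For a small $\epsilon>0$, define
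\[
f_n^*(x)=\frac1{2\pi}\int_{|u|\le n^\epsilon}e^{-iux}\prod_{k\ge0}\psi^*(ub_k)\,du .
\]
By Lemma \ref{inverse}, $\xi_t^*-\xi_t$ is a linear combination of the innovations whose coefficients have $\ell^2$ norm $O(n^{-1/2})$. Rosenthal's inequality gives $\|\xi_t^*-\xi_t\|_p\le Cn^{-1/2}$.

Since the $\xi_t^*$ sum to zero, $\psi^*(v)-\psi(v)$ is the average of the variables $\rho(v\xi_t^*)-\E\rho(v\xi_0)$. We have $|\rho(x+y)-\rho(x)|\le|y|(|x|+|y|)$. So replacing $\xi_t^*$ by $\xi_t$ in this average costs at most $Cv^2n^{-1/2}$ in $L^{p/2}$.

For i.i.d.\ centred $U_t$ and $1\le r\le2$, the inequality of \citet{vBE65} states that
\begin{equation}\label{vbe}
\Bigl\|\frac1n\sum_{t=1}^nU_t\Bigr\|_r\le Cn^{1/r-1}\|U_1\|_r .
\end{equation}
We use it with $r=2$ and $|\rho(x)|^2\le4|x|^p$, and also with $r=p/2$ and $|\rho(x)|\le x^2$. This gives
\[
\|\psi^*(v)-\psi(v)\|_{p/2}\le Cv^2n^{-1/2}+C\min\bigl(|v|^{p/2}n^{-1/2},\,v^2n^{2/p-1}\bigr).
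\]
Let $\Xi(u)=\sum_k|(\psi^*-\psi)(ub_k)|$. Splitting the sum at $k=n^{\kappa/p}$, we obtain
\begin{equation}\label{Xi}
\|\Xi(u)\|_{p/2}\le C(1+u^2)\,\gamma_n\log n .
\end{equation}

Now fix $u$ and let $F(z)=\prod_k\{(1-z)\psi(ub_k)+z\psi^*(ub_k)\}$. On $[0,1]$ the factors lie in the unit disc, so $|F'|\le\Xi$ and $|F''|\le\Xi^2$. Therefore
\[
|F(1)-\phi(u)-F'(0)|\le\min(2\Xi,\Xi^2)\le2\,\Xi^{p/2}.
\]
By \eqref{Xi}, the expected integral of this remainder over $|u|\le n^\epsilon$ is at most $Cn^{(p+1)\epsilon}(\gamma_n\log n)^{p/2}$. Since $p>2$, this is $o(\gamma_n)$ when $\epsilon$ is small.

The linear term is
\[
F'(0)=\sum_k\phi^{[k]}(u)\,(\psi^*-\psi)(ub_k),\qquad\phi^{[k]}(u)=\prod_{l\ne k}\psi(ub_l),
\]
and $|\phi^{[k]}(u)|\le C(1+|u|)^{-4}$ by \eqref{decay}. Replacing $\xi_t^*$ by $\xi_t$ costs $C(1+|u|)^{-2}n^{-1/2}$ in $L^1$. What remains is the centred average of the i.i.d.\ variables $\sum_k\phi^{[k]}(u)\rho(ub_k\xi_t)$. By Lemma \ref{theta}, these are bounded by $C(1+|u|)^{-2}|\xi_t|^\kappa$. So \eqref{vbe} with $r=p/\kappa$ gives $\E|F'(0)|\le C(1+|u|)^{-2}\gamma_n$.

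Finally, $\int_{|u|>n^\epsilon}|\phi|=O(n^{-1})$. All these bounds are uniform over $\mathcal P_p(M)$, and they yield $\E\|f_n^*-f\|_\infty\le C\gamma_n$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{inverse}]
For $N<2m+2$ take $P_N=0$. Otherwise let $N'=\lfloor N/(2m+2)\rfloor$ and $d_j=(1-\alpha_j)/2<1/2$. Let $p_j$ be the Taylor polynomial of degree $N'$ of $(1-e^{i\lambda_j}z)^{d_j}$, and put
\[
E_j(z)=p_j(z)(1-e^{i\lambda_j}z)^{-d_j}-1 .
\]
If $d_j=0$, then $E_j=0$. Otherwise the coefficients of $(1-z)^{d_j}$ of index $k\ge1$ are negative, and their moduli decrease and are $O(k^{-1-d_j})$. For $|z|=1$ and $x=|1-e^{i\lambda_j}z|$, the triangle inequality and summation by parts give
\[
|E_j(z)|\le C\,\frac{(N'x)^{-d_j}}{1+N'x}.
\]
Hence $\int|E_j|^2\le C/N'$.

By Wiener's lemma, $1/g$ and its derivative have absolutely convergent Fourier series on the circle. The Fourier sum $p_g$ of $1/g$ of order $N'$ therefore satisfies $|p_g\,g-1|\le C/N'$.

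Take $P_N=p_g\prod_jp_j$, which has real coefficients. The poles are distinct, so at each point of the circle all the $E_j$, except at most one, are bounded by a fixed constant. Thus $|P_NG-1|\le C(1/N'+\sum_j|E_j|)$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{two}]
We first bound the total variation distance $\|\mathbb P_0-\mathbb P_1\|$. Adding the same independent process to both samples cannot increase it, so for this step we may take $\zeta'=0$.

Put $\mathbf b_s=(b_{t-s})_{1\le t\le n}$. Under $\mathbb P_0$ the sample is the Gaussian vector $\sum_{s\le n}\zeta_s\mathbf b_s$, with nonsingular covariance $\Sigma=\sum_{s\le n}\mathbf b_s\mathbf b_s^\top$. The numbers $v_s=\mathbf b_s^\top\Sigma^{-1}\mathbf b_s$ sum to $n$. Moreover $1-v_s$ is the mean squared error of the best linear predictor of $\zeta_s$ from the sample. For $1\le s\le n$, apply Lemma \ref{inverse} with $N=\min(s-1,n-s)$. This gives
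\[
\sum_{s\le0}v_s=\sum_{s=1}^n(1-v_s)\le\sum_{s=1}^n\frac C{\min(s,n+1-s)}\le C\log n .
\]
Under $\mathbb P_1$ the sample is shifted by the independent vector $\sum_{s\le n}\tau_s\mathbf b_s$. With probability at least $3/4$, all of $\tau_1,\dots,\tau_n$ vanish. The remaining shift $\mathbf w=\sum_{s\le0}\tau_s\mathbf b_s$ satisfies
\[
\E\,\mathbf w^\top\Sigma^{-1}\mathbf w=\frac{T^2}{4n}\sum_{s\le0}v_s\le\frac{CT^2\log n}n .
\]
The distance between $N(0,\Sigma)$ and $N(\mathbf w,\Sigma)$ is at most $(\mathbf w^\top\Sigma^{-1}\mathbf w)^{1/2}$. By convexity, if $c$ is small enough,
\begin{equation}\label{tv}
\|\mathbb P_0-\mathbb P_1\|\le\frac14+C\Bigl(\frac{T^2\log n}n\Bigr)^{1/2}\le\frac12 .
\end{equation}

Next we separate the densities, for general $\zeta'$. We have $\hat f_0\ge0$ and
\[
0\le\hat f_1(u)=\hat f_0(u)\prod_k\Bigl(1-\frac{1-\cos(uTb_k)}{4n}\Bigr)\le\hat f_0(u)\exp\Bigl(\frac{\Re\Theta(uT)}{4n}\Bigr)\le\hat f_0(u).
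\]
The variance of $f_0$ is at most $2\sum b_k^2$. So $\hat f_0\ge1/2$ on an interval $[0,2a]$ that depends only on $G$. By Lemma \ref{theta}, if $T_0$ is large, then $\Re\Theta(uT)\le-c_0(aT)^\kappa/2$ for $u\in[a,2a]$. We may also assume $T_0\ge1$ and $c\le1$, so that $T^\kappa\le n$. It follows that
\[
f_0(0)-f_1(0)=\frac1{2\pi}\int(\hat f_0-\hat f_1)\ge c'\,T^\kappa/n,
\]
where $c'>0$ depends only on $G$. For $c\le c'/2$, the two events $\{|f_n^*(0)-f_j(0)|<cT^\kappa/n\}$, $j=0,1$, are disjoint. Together with \eqref{tv}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[von Bahr and Esseen(1965)]{vBE65}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303.

\bibitem[Devroye(1983)]{Dev83}
Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 62:475--483.

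\bibitem[Devroye et~al.(2016)]{DLLO16}
Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725.

\bibitem[Feller(1971)]{Fel71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, New York.

\bibitem[Giraitis et~al.(1996)]{GKS96}
Giraitis, L., Koul, H.~L., and Surgailis, D. (1996). Asymptotic normality of regression estimators with long memory errors. \emph{Statist. Probab. Lett.}, 29:317--335.

\bibitem[Giraitis and Leipus(1995)]{GL95}
Giraitis, L. and Leipus, R. (1995). A generalized fractionally differencing approach in long-memory modeling. \emph{Liet. Mat. Rink.}, 35:65--81.

\bibitem[Gray et~al.(1989)]{GZW89}
Gray, H.~L., Zhang, N.-F., and Woodward, W.~A. (1989). On generalized fractional processes. \emph{J. Time Ser. Anal.}, 10:233--257.

\bibitem[Hall and Hart(1990)]{HH90}
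Hall, P. and Hart, J.~D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. \emph{Probab. Theory Related Fields}, 87:253--274.

\bibitem[Ho and Hsing(1996)]{HoH96}
Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Ann. Statist.}, 24:992--1024.

\bibitem[Honda(2009)]{Hon09}
Honda, T. (2009). Nonparametric density estimation for linear processes with infinite variance. \emph{Ann. Inst. Statist. Math.}, 61:413--439.

\bibitem[Horv\'ath and Kokoszka(2008)]{HK08}
Horv\'ath, L. and Kokoszka, P. (2008). Sample autocovariances of long-memory time series. \emph{Bernoulli}, 14:405--418.

\bibitem[Hosking(1981)]{Hos81}
Hosking, J.~R.~M. (1981). Fractional differencing. \emph{Biometrika}, 68:165--176.

\bibitem[Ould Haye and Philippe(2003)]{OP03}
Ould Haye, M. and Philippe, A. (2003). A noncentral limit theorem for the empirical process of linear sequences with seasonal long memory. \emph{Math. Methods Statist.}, 12:329--357.

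\bibitem[Ould Haye and Philippe(2011)]{OP11}
Ould Haye, M. and Philippe, A. (2011). Marginal density estimation for linear processes with cyclical long memory. \emph{Statist. Probab. Lett.}, 81:1354--1364. arXiv:1012.5278.

\bibitem[Schick and Wefelmeyer(2007)]{SW07}
Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Ann. Statist.}, 35:815--843.

\bibitem[Surgailis(2002)]{Sur02}
Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. \emph{Stochastic Process. Appl.}, 100:255--274.

\bibitem[Surgailis(2004)]{Sur04}
Surgailis, D. (2004). Stable limits of sums of bounded functions of long-memory moving averages with finite variance. \emph{Bernoulli}, 10:327--355.

\bibitem[Wu(2003)]{Wu03}
Wu, W.~B. (2003). Empirical processes of long-memory sequences. \emph{Bernoulli}, 9:809--831.

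\bibitem[Wu and Mielniczuk(2002)]{WM02}
Wu, W.~B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.}, 30:1441--1459.

\bibitem[Xiong et~al.(2025)]{XXY25}
Xiong, Y., Xu, F., and Yu, J. (2025). Limit theorems for functionals of linear processes in critical regions. arXiv:2502.20956.

\end{thebibliography}

\end{document}
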